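# Singular Values Determine Convolutional Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the singular values of a dense layer leaves its singular vectors free. A convolutional layer also keeps some freedom: its singular values do not change under orthonormal $1\times1$ frames, which is the basis of the tensor-train method of Senderovich et al. We prove that in two or more spatial dimensions there is essentially no other freedom. Consider periodic layers with $r$ input and $r$ output channels, filter size at least three, and image side above a threshold linear in $r$. The unordered singular values of almost every such layer determine its kernel, up to orthogonal $1\times1$ convolutions and finitely many explicit symmetries. The statement is false in one dimension. We deduce a converse to the tensor-train reduction, the exact dimension of the set of attainable spectra, and a stability estimate. We also prove the analogous theorem for self-adjoint lattice operators with all coefficients unknown.

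## 1 Introduction

Many techniques for training stable and robust networks act on the singular values of individual layers. Their model is the dense layer, where the SVD splits the weights into independent parts. The spectrum can be prescribed while the singular vectors remain available for fitting the data.

The corresponding split for convolutions is much less clear. Sedghi et al. (2019) expressed the singular values of a periodic layer through its Fourier transform. Senderovich et al. (2022) showed that a layer in the tensor-train (TT) format, with orthonormal outer factors, has the same nonzero singular values as its small core. The outer factors, or frames, thus play the role of free singular vectors.

This leaves a basic question about the price of controlling a spectrum: **once the singular values are fixed, what is free apart from the frames?** Any further freedom could be spent on expressivity, or on replacing the core by a cheaper one with the same spectrum.

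In this paper, we show that for almost every square core on a large enough image, only finitely many explicit symmetries remain. Our contributions are as follows:

1. We prove that the singular values, listed by frequency, determine almost every kernel (Theorem 1). This holds for any number of channels, any filter size $k\ge3$, and any spatial dimension $d\ge2$.
2. We prove that the unordered singular values at a single image size already suffice (Theorem 2).
3. We derive a converse to the TT reduction and a stability estimate. We also extend the result to self-adjoint operators and to layers that expand the number of channels.

Sec. 2 reviews earlier work, Sec. 3 states the main results, Sec. 4 applies them, and Sec. 5 discusses their limits. The longer proofs are in the Appendix.

## 2 Related Work

### 2.1 Prescribing Singular Values

A convolution can be viewed as a map on one window or as a map on the whole signal. For the window map, the SVD can be parametrized directly (Obukhov et al., 2021). We study the signal map, as do Sedghi et al. (2019) and Senderovich et al. (2022). Ebrahimpour-Boroojeny et al. (2024) pointed out that its spectrum cannot be assigned arbitrarily, using a closed formula for layers with one input or output channel. We determine the dimension of the set of attainable spectra and describe the layers that share a typical one.

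### 2.2 Inverse Spectral Problems

For one channel, the singular values are the Fourier magnitudes of the filter. That case of Theorem 1 is the uniqueness theorem of multidimensional phase retrieval (Hayes, 1982). Its proof factors a scalar polynomial and does not recover a matrix.

The closest matrix result we know is due to Reichstein and Vistoli (2016). They show that the characteristic polynomial of a general tuple of at least three matrices leaves finitely many possibilities for the tuple, up to conjugation. Brassil and Reichstein (2020) prove finiteness for symmetric tuples. These theorems do not cover the structured matrices that arise from convolutions, and they give finiteness rather than uniqueness.

For periodic difference operators, the contrast between isospectral families in one dimension and rigidity in two goes back to van Moerbeke and Mumford (1979). Generic uniqueness is known for the potential on certain fixed lattices (Gieseker et al., 1993; Saburova, 2026). In our setting every coefficient is unknown.

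### 2.3 Techniques

We borrow three ideas. Griffiths (1985) interprets isospectral deformations through sheaf cohomology. Gortler et al. (2010) study global rigidity of frameworks by removing a singular set of codimension two. Boutin and Kemper (2004) and Gortler et al. (2019) recover the labels of measurements from the relations among them.

## 3 Recovering a Layer from Its Singular Values

### 3.1 Layers and Their Symmetries

Let $V$ be the space of kernels $K=(K_\alpha)$, where $\alpha\in\{0,\dots,k-1\}^d$ and $K_\alpha\in\mathbb R^{r\times r}$. The periodic layer with image side $n$ is
$$(T_Kx)_q=\sum_\alpha K_\alpha x_{q+\alpha},\qquad q\in(\mathbb Z/n)^d .$$
Its symbol is $K(z)=\sum_\alpha K_\alpha z^\alpha$. Write $\sigma$ for the multiset of singular values and $\mu_n$ for the $n$-th roots of unity. The Fourier transform gives (Sedghi et al., 2019)
$$\sigma(T_K)=\bigcup_{z\in\mu_n^d}\sigma(K(z)).\tag{1}$$

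Three operations preserve $\sigma(K(z))$ at every point of the unit torus $\mathbb T^d$:

- **(S1)** a change of frames $K_\alpha\mapsto Q_1K_\alpha Q_2$, with $Q_1,Q_2$ orthogonal;
- **(S2)** the transposition $K_\alpha\mapsto K_\alpha^\top$;
- **(S3)** the reversal of the filter along all axes.

They generate a compact group $\Gamma$. The following operations permute the frequencies in (1):

- **(S4)** permuting the axes, reversing one axis, and, for even $n$, the modulations $K_\alpha\mapsto(-1)^{\alpha_i}K_\alpha$.

Let $\Gamma_n$ be the group generated by (S1)–(S4). The changes of frames have finite index in it.

Throughout, *almost every* means outside a semialgebraic set of lower dimension. Such a set has measure zero and is nowhere dense. Some exceptions are unavoidable, since all orthogonal convolutions have the same spectrum.

### 3.2 Singular Values with Known Frequencies

Let $\Phi(K)$ be the vector of coefficients of the function
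$$(\lambda,z)\mapsto\det\big(\lambda I-K(z)^*K(z)\big),\qquad z\in\mathbb T^d .$$
The map $\Phi$ is polynomial, and $\Phi(K)$ records the singular values at every frequency. The tangent space to the orbit $\Gamma K$ is
$$\Theta_K=\{\Omega_1K+K\Omega_2:\ \Omega_1,\Omega_2\text{ real skew-symmetric}\}.$$

In the next two lemmas $d=2$, and the filter may be rectangular with both sides at least $3$.

**Lemma 1.** *Outside a semialgebraic set of codimension at least two, $\ker d\Phi_K=\Theta_K$ and $\dim\Theta_K=r(r-1)$.*

*Proof.* See Sec. A.3. ∎

**Lemma 2.** *There is a nonempty open set of kernels $K$ with $\Phi^{-1}(\Phi(K))=\Gamma K$.*

*Proof.* See Sec. A.4. ∎

A set of codimension two does not disconnect $V$. This lets us propagate uniqueness from the open set of Lemma 2 to almost all kernels.

**Theorem 1.** *Let $d\ge2$, $k\ge3$ and $r\ge1$. For almost every $K\in V$, we have $\Phi^{-1}(\Phi(K))=\Gamma K$, $\ker d\Phi_K=\Theta_K$ and $\dim\Theta_K=r(r-1)$.*

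*Proof.* See Sec. A.5. ∎

### 3.3 Singular Values without Frequencies

The multiset (1) does not say which frequency produced each value. This information can be recovered.

**Lemma 3.** *Let $d\ge2$, $k\ge3$ and $n>2(k-1)^2$. For almost every $K$ and every $K'\in V$ with $\sigma(T_{K'})=\sigma(T_K)$, there is $\gamma\in\Gamma_n$ such that $\sigma((\gamma K')(z))=\sigma(K(z))$ for all $z\in\mu_n^d$.*

*Proof.* See Sec. B. ∎

We can now state the main result.

**Theorem 2.** *Let $d\ge2$, $k\ge3$, $r\ge1$ and*
$$n>2(k-1)\max\{r,\,k-1\}.\tag{2}$$
*For almost every $K\in V$ and every $K'\in V$,*
$$\sigma(T_{K'})=\sigma(T_K)\quad\Longleftrightarrow\quad K'\in\Gamma_nK .$$

*Proof.* The implication from right to left was noted in Sec. 3.1. For the other, take $\gamma$ from Lemma 3. The coefficients in $\lambda$ of the characteristic polynomial are trigonometric polynomials of degree at most $r(k-1)<n/2$ in each variable. Their values on $\mu_n^d$ therefore determine them. Hence $\Phi(\gamma K')=\Phi(K)$, and Theorem 1 applies. ∎

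The assumption $d\ge2$ is necessary. For $d=1$, the coefficients above are even trigonometric polynomials of degrees at most $j(k-1)$, for $j=1,\dots,r$. The image of $\Phi$ then has dimension at most $(k-1)r(r+1)/2+r$. So the dimension of almost every fiber exceeds that of the orbit by at least $(k-1)r(r-1)/2$, which is positive for $r\ge2$.

## 4 Applications

In this section, $d$, $k$, $r$ and $n$ satisfy the assumptions of Theorem 2.

### 4.1 Compressed Layers

A TT layer with ranks $(r_1,r_2)$ has the kernel $(Q_2C_\alpha Q_1^\top)$, with a core $C_\alpha\in\mathbb R^{r_2\times r_1}$. The frames $Q_1,Q_2$ can be taken to have orthonormal columns. The layer then has the same nonzero singular values as $T_C$ (Senderovich et al., 2022, Lemma 1 and Theorem 1).

**Corollary 1.** *For almost every core $C\in V$, the following holds. Take any TT layer with filter size $k$, ranks at most $r$, and any numbers of channels. It has the same nonzero singular values as $T_C$ if and only if it can be written with orthonormal frames and a core in $\Gamma_nC$.*

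*Proof.* Almost every $T_C$ is invertible and so has $rn^d$ nonzero singular values. This forces both ranks to equal $r$. Now apply Theorem 2 to the two cores. ∎

Strides reduce to the same setting. Consider stride $s$, filter size $sk$, and $s^d$ times as many output as input channels. Moving each $s\times\dots\times s$ block of pixels into the channels gives a square layer with stride one and filter size $k$. Theorem 2 applies to this rearranged layer.

### 4.2 Degrees of Freedom and Stability

Let $\vec\sigma(K)$ be the sorted vector of singular values of $T_K$.

**Corollary 2.** *The set $\vec\sigma(V)$ has dimension $(k^d-1)r^2+r$. For almost every $K$ there is a constant $L_K$ such that*
$$\operatorname{dist}(K',\Gamma_nK)\le L_K\,\|\vec\sigma(K')-\vec\sigma(K)\|_2\qquad\text{for all }K'\in V.$$

*Proof.* See Sec. C.1. ∎

The spectrum of a dense layer accounts for $r$ of its $r^2$ parameters. The spectrum of a $3\times3$ convolution accounts for $8r^2+r$ of its $9r^2$ parameters.

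### 4.3 Self-adjoint and Expanding Layers

A *self-adjoint kernel* is a family of real $r\times r$ matrices $H_\alpha$, indexed by $\alpha\in\{-(k-1),\dots,k-1\}^d$, with $H_{-\alpha}=H_\alpha^\top$. These kernels are also the real tight-binding Hamiltonians with $r$ bands and hopping range $k-1$.

**Theorem 3.** *Almost every self-adjoint kernel $H$ is determined, among self-adjoint kernels, by the multiset of eigenvalues of $T_H$, up to (S4) and conjugation by a constant orthogonal matrix.*

*Proof.* See Sec. C.2. ∎

**Corollary 3.** *For almost every kernel with $r$ input channels and at least $k^dr$ output channels, $\sigma(T_K)$ determines $T_K^\top T_K$ up to these symmetries.*

*Proof.* Let $\mathbf K$ be the window matrix, which has $k^dr$ columns. The self-adjoint kernel of $T_K^\top T_K$ is a surjective linear function of $\mathbf K^\top\mathbf K$. The map $\mathbf K\mapsto\mathbf K^\top\mathbf K$ is a submersion wherever $\mathbf K$ has full column rank. So the exceptional set of Theorem 3 has a preimage of lower dimension. ∎

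For example, this covers a periodic $3\times3$ layer from $3$ to $64$ channels for every $n\ge13$.

## 5 Conclusion

We proved that, on a large enough image, the singular values of a typical square convolutional layer determine it up to TT frames and finitely many symmetries. Prescribing the whole spectrum therefore amounts to prescribing the core.

The results concern periodic layers. They do not cover $2\times2$ filters or the rectangular shapes between Theorem 2 and Corollary 3. We give no efficient reconstruction algorithm and no bound on $L_K$. Some growth of $n$ with $r$ is necessary: a layer has at most $r(n^d+2^d)/2$ distinct singular values, so uniqueness requires $n^d+2^d>2(k^d-1)r$. The gap between this bound and (2) remains open.

**Societal Impact.** The work is theoretical. It shows that publishing the full spectrum of a layer can, in principle, disclose most of its weights.

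# Appendix

## A Singular Values with Known Frequencies

### A.1 Notation and Standard Facts

Let the filter have size $k_1\times k_2$, and put $e=(k_1-1,k_2-1)$. Both entries of $e$ are at least $2$.

We work on the complex surface $S=\mathbb P^1\times\mathbb P^1$. Let $\mathcal P_m$ be the space of polynomials of bidegree at most $m$, viewed as sections of the line bundle $\mathcal O(m)$. Zeros and factorizations are taken on $S$. Values and derivatives are taken in local trivializations.

Let $\iota(z)=(1/z_1,1/z_2)$. For a matrix $f$ with entries in $\mathcal P_m$, put
$$f^\sharp(z)=z^mf(\iota z)^\top .$$
This operation is complex-linear and reverses products. The matrix $H=K^\sharp K$ has entries in $\mathcal P_{2e}$ and satisfies $H^\sharp=H$. On $\mathbb T^2$ we have $z^{-e}H=K^*K$, so we identify $\Phi(K)$ with $\det(\lambda I-H)$.

We use Bertini's theorem, the dimension theory of semialgebraic sets (Bochnak et al., 1998), and the following facts.

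- A closed semialgebraic set of codimension at least two does not disconnect $\mathbb R^N$.
- Real or complex square matrices with a repeated singular value have real codimension at least two. So do real symmetric or Hermitian matrices with a repeated eigenvalue.
- $H^1(S,\mathcal O(a,b))=0$ if $a,b\ge-1$ or $a,b\le-1$. This follows from the Künneth formula.
- **Uniform position** (Arbarello et al., 1985, Ch. III, §1). Suppose a linear system without base points maps a smooth irreducible complex curve birationally onto its image. Then a general member consists of distinct points. For each $s$, the pairs consisting of a general member and an $s$-element subset of it form an irreducible variety.

### A.2 Isospectral Deformations Are Commutators

A matrix is *cyclic* if all its eigenspaces are one-dimensional. We call it *mild* if it is diagonalizable with exactly $r-1$ distinct eigenvalues. If $H(p)$ is mild, then near $p$ the matrix $H$ is holomorphically conjugate to
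$$(\tau I_2+N)\oplus\operatorname{diag}(\tau_3,\dots,\tau_r),\qquad \operatorname{tr}N=0,\quad N(p)=0.\tag{3}$$
We call $p$ *conical* if, in addition, $\partial_1N(p)$ and $\partial_2N(p)$ are linearly independent. Each $\partial_iN(p)$ is the traceless part of the block of $\partial_iH(p)$ on the double eigenspace.

**Lemma 4.** *Let $H$ and $\dot H$ have entries in $\mathcal P_{2e}$. Let $p,p'\in S$ differ in both coordinates. Suppose that $H$ is cyclic on $S\setminus\{p,p'\}$, and that it is cyclic or conical at each of $p,p'$. If $\operatorname{tr}(H^j\dot H)=0$ for $0\le j<r$, then $\dot H=[H,\Omega]$ for a constant matrix $\Omega$.*

*Proof.* Choose coprime $g_1,g_2\in\mathcal P_{(1,1)}$ that vanish at $p$ and $p'$. In coordinates with $p=(0,0)$ and $p'=(\infty,\infty)$, these are $z_1$ and $z_2$. Let $g$ be either of them. We first solve $[H,A]=g\dot H$ locally.

Near a cyclic point, the map $A\mapsto[H,A]$ has constant rank. Its image is the annihilator of $I,H,\dots,H^{r-1}$ under the trace form. So a holomorphic solution exists.

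Near a conical point, use the form (3). The off-diagonal blocks can be solved for because the diagonal blocks of $H$ have disjoint spectra. At cyclic points, $\dot H$ is trace-orthogonal to the centralizer of $H$. By continuity, its $1\times1$ diagonal blocks vanish, and its $2\times2$ block $J$ satisfies $\operatorname{tr}J=\operatorname{tr}(NJ)=0$.

The entries of $N$ generate the ideal of the conical point. Hence $g=\operatorname{tr}(NR)$ for some holomorphic traceless $R$. For traceless $2\times2$ matrices,
$$[N,[R,J]]=2\operatorname{tr}(NR)\,J-2\operatorname{tr}(NJ)\,R .$$
So $\frac12[R,J]$ solves the remaining block.

We next patch the local solutions. A holomorphic matrix commuting with $H$ has a unique expansion $\sum_{j<r}\varphi_jH^j$ away from $p,p'$. The coefficients $\varphi_j$ extend across these points by Hartogs' theorem. Differences of local solutions therefore form a cocycle in
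$$\bigoplus_{j=0}^{r-1}\mathcal O\big((1,1)-2je\big).$$
This sheaf has $H^1=0$. We obtain global matrices $A_1,A_2$ with entries in $\mathcal P_{(1,1)}$ and $[H,A_i]=g_i\dot H$. After subtracting scalar matrices, we may assume they are traceless.

The matrix $g_1A_2-g_2A_1$ commutes with $H$. Its coefficients $\varphi_j$ are sections of $\mathcal O((2,2)-2je)$, so they vanish for $j\ge1$. It is thus scalar and traceless, hence zero. Since $g_1,g_2$ are coprime, $A_1=g_1\Omega$ with $\Omega$ constant. This gives $\dot H=[H,\Omega]$. ∎

### A.3 Proof of Lemma 1

Steps 1–3 discard sets of codimension at least two. We count in the complexification of $V$ unless stated otherwise. This suffices, because the real points of a set of complex codimension two have real codimension at least two. Steps 1 and 2 are needed only for $r\ge2$.

**Step 1: pairs of matrices.** The non-cyclic matrices are those of the form $\tau I+R$ with $\operatorname{rank}R\le r-2$. They form an irreducible set of codimension $3$, whose general member is mild. We claim the following for pairs $(X,Y)$ of $r\times r$ matrices.

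1. The pairs with $YX$ non-cyclic have codimension at least $3$.
2. Among them, those for which $YX$ is not mild, or $X$ or $Y$ has corank at least $2$, have codimension at least $4$ in the space of all pairs.

Corank at least $2$ is a condition of codimension $4$. Stratify the other pairs by the ranks of $X$, $Y$ and $YX$. The action $(X,Y)\mapsto(XG_1,G_2Y)$ of invertible matrices shows that each stratum maps onto all matrices of a given rank, with fibers of constant dimension.

If $YX$ has corank $s\le1$, the stratum has codimension at least $s$ and its image has codimension $s$. So codimensions do not decrease under preimages. In the one remaining stratum, $X$ and $Y$ have corank $1$ and $\ker Y\subset\operatorname{im}X$. This stratum has codimension $3$, and a general product is mild. The claim follows.

**Step 2: the hypothesis of Lemma 4.** Let $\Sigma\subset S$ be the set where $H$ is not cyclic. It is $\iota$-invariant. Call a point *ordinary* if neither coordinate is $\pm1$. Then $p$ and $\iota p$ differ in both coordinates. We discard four cases.

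*(i) $\Sigma$ contains a fixed point $p$ of $\iota$.* Then the real matrix $K(p)$ has a repeated singular value. This has real codimension at least two.

*(ii) $\Sigma$ contains another non-ordinary point $p$.* Since $p\ne\iota p$, the values $X=K(p)$ and $Y=K^\sharp(p)$ are arbitrary and independent. The point moves on a curve, so the codimension is at least $3-1$.

*(iii) $\Sigma$ contains an ordinary point $p$ that is not conical.* Move $p,\iota p$ to $(0,0),(\infty,\infty)$. The values and first derivatives of $K$ at these points are then six different coefficients of $K$. So the first-order jets of $K$ and $K^\sharp$ at $p$ are arbitrary and independent.

Suppose $YX$ is mild and $X,Y$ have corank at most $1$. The matrices $\dot YX+Y\dot X$ fill a subspace of codimension $\operatorname{corank}X\cdot\operatorname{corank}Y\le1$. Hence $\partial_1N(p)$ and $\partial_2N(p)$ range independently over a space of dimension at least $2$. Their linear dependence is a further nontrivial condition. By Step 1, this case has codimension at least $4$ for fixed $p$, and at least $4-2$ overall.

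*(iv) $\Sigma$ contains ordinary points $p$ and $q\notin\{p,\iota p\}$.* The values of $K$ at $p,\iota p,q,\iota q$ are independent. To separate $p$, for example, choose coordinate lines through $q$ and $\iota q$ that miss $p$. Add a coordinate line through $\iota p$ in a direction not yet used twice. The product of the three lines has bidegree at most $(2,2)$. The codimension is therefore at least $6-4$.

Outside these cases, Lemma 4 applies to $H$.

**Step 3: the determinants are coprime.** A curve on which both $\det K$ and $\det K^\sharp$ vanish meets both lines $z_1=\pm1$ or both lines $z_2=\pm1$. On each of these lines, a common zero forces a resultant to vanish. This resultant is a nonzero polynomial in the restriction of $K$ to the line, as a scalar matrix with all its zeros at $2$ shows. Restrictions to two parallel lines are independent. So the determinants are coprime outside codimension two.

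**Step 4: the kernel of $d\Phi$.** Clearly $\Theta_K\subset\ker d\Phi_K$. Let $\dot K\in\ker d\Phi_K$, and put $\dot H=\dot K^\sharp K+K^\sharp\dot K$. Differentiating $\operatorname{tr}H^{j+1}$ gives $\operatorname{tr}(H^j\dot H)=0$. By Lemma 4, $\dot H=[H,\Omega]$.

Taking real parts of coefficients, we may assume that $\Omega$ is real. Applying $\sharp$ gives $\dot H=[H,-\Omega^\top]$, so we may also assume that it is skew-symmetric.

Now $L=\dot K-K\Omega$ satisfies $L^\sharp K+K^\sharp L=0$, that is,
$$LK^{-1}=-(K^\sharp)^{-1}L^\sharp .$$
By Step 3, this matrix of rational functions has no poles on $S$. It is therefore constant, and the same identity shows that it is skew-symmetric. Thus $\dot K\in\Theta_K$.

Finally, suppose $X=K(1,1)$ has distinct singular values, which fails only in codimension two. If $\Omega_1K+K\Omega_2=0$, then $\Omega_1$ commutes with $XX^\top$ and $\Omega_2$ commutes with $X^\top X$. A skew-symmetric matrix that commutes with a symmetric matrix of simple spectrum is zero. Hence $\dim\Theta_K=r(r-1)$. ∎

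### A.4 Proof of Lemma 2

We work near a diagonal kernel. Second-order terms of $\Phi$ will recover each pair of off-diagonal entries up to four choices. Third-order terms will make these choices consistent.

**Step 1: the diagonal kernel.** For real $a_1,\dots,a_r\in\mathcal P_e$, put
$$D=\operatorname{diag}(a_i),\qquad h_i=a_i^\sharp a_i,\qquad C_{ij}=\{h_i=h_j\}\subset S .$$
We require four properties.

- **(a)** The $2r$ curves $a_i=0$ and $a_i^\sharp=0$ are smooth and distinct. No three share a point, and curves with different indices meet transversally.
- **(b)** The curves $C_{ij}$, $i<j$, are smooth and distinct, and they contain no fixed point of $\iota$.
- **(c)** For distinct $i,j,l$, there is a point where $h_i=h_j=h_l\ne0$ and no other $h_m$ takes this value.
- **(d)** Each $C_{ij}$ contains infinitely many points of $\mathbb T^2$.

Property (a) holds generically by Bertini's theorem. Given (a), rescale the $a_i$ generically. A general member of the pencil spanned by $h_i,h_j$ is smooth off the base points by Bertini's theorem, and at the base points by (a). The curves $C_{ij}$ and $C_{il}$ meet in a nonempty finite set, on which $h_i\ne0$ by (a). The remaining conditions in (b) and (c) exclude only special scalings. So (a)–(c) hold generically.

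Property (d) holds on the open set where $|a_i(1,1)|$ increases with $i$ and $|a_i(-1,1)|$ decreases with $i$. Indeed, each $|a_i|^2-|a_j|^2$ then changes sign on $\mathbb T^2$. Fix a choice with all four properties. The curves in (a) and (b) are smooth and ample, hence irreducible.

**Step 2: the fiber of $D$.** Suppose $\Phi(K')=\Phi(D)$, and let $H'=K'^\sharp K'$. Consider
$$\Pi_i=\prod_{j\ne i}\frac{H'-h_jI}{h_i-h_j}.$$
On $\mathbb T^2$, away from the curves $C_{jl}$, this is an orthogonal projector and so is bounded. Its numerator therefore vanishes on each $C_{ij}\cap\mathbb T^2$. By (d) and irreducibility, the numerator vanishes on all of $C_{ij}$. By (b), $\Pi_i$ has no poles, so it is a constant real projector of rank one.

The same argument applies to $K'K'^\sharp$. The identity $K'H'=(K'K'^\sharp)K'$ then shows that a change of frames turns $K'$ into $D'=\operatorname{diag}(a_i')$, with $a_i'^\sharp a_i'=h_i$. By unique factorization, and after absorbing signs, $a_i'\in\{a_i,a_i^\sharp\}$. Every such $D'$ also satisfies (a)–(d).

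**Step 3: expansion at $D$.** For an off-diagonal kernel $B=(b_{ij})$, put
$$f_{ij}=a_i^\sharp b_{ij}+a_jb_{ji}^\sharp,\qquad\text{so that } f_{ji}=f_{ij}^\sharp .$$
The function $f_{ij}$ vanishes on $C_{ij}$ exactly when $f_{ij}=\beta(h_i-h_j)$ for a constant $\beta$. Since $a_i^\sharp$ and $a_j$ are coprime, this means that
$$(b_{ij},b_{ji})=(\beta a_i+\beta'a_j,\ -\beta a_j-\beta'a_i)$$
for a constant $\beta'$. These pairs span the $(i,j)$ part of $\Theta_D$.

Let $W_{ij}$ be their orthogonal complement among all real pairs, and let $W=\bigoplus_{i<j}W_{ij}$. The restriction $f_{ij}|_{C_{ij}}$ determines the component of $B$ in $W_{ij}$.

Consider the slice $D+\{\text{diagonal kernels}\}+W$. The action map from frames times the slice to $V$ is a submersion near $D$. So every kernel near $D$ can be moved, by frames, to a point of the slice near $D$.

Take $K=D+t^2E+tB$, with $E=\operatorname{diag}(E_i)$ and $B\in W$. Then $H_{ij}=tf_{ij}+O(t^2)$ for $i\ne j$, and $H_{ii}=h_i+t^2u_i+O(t^4)$, where
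$$u_i=a_i^\sharp E_i+E_i^\sharp a_i+\sum_{l\ne i}b_{li}^\sharp b_{li}.$$
Hence $\Psi_t(E,B)=t^{-2}(\Phi(K)-\Phi(D))$ is polynomial in $(t,E,B)$, and
$$\Psi_0=-\sum_iu_i\prod_{l\ne i}(\lambda-h_l)-\sum_{i<j}f_{ij}f_{ji}\prod_{l\ne i,j}(\lambda-h_l).$$
This formula has two consequences.

- **(F1)** Setting $\lambda=h_i$ and $z\in C_{ij}$ recovers $f_{ij}f_{ji}$ on $C_{ij}$ from $\Psi_0$.
- **(F2)** For fixed $B$, the affine map $E\mapsto\Psi_0(E,B)$ is injective. Indeed, setting $\lambda=h_i$ recovers $u_i$. If $a_i^\sharp E_i+E_i^\sharp a_i=0$, coprimality gives $E_i=\beta a_i$, and then $\beta=0$.

In particular, $\Psi_0$ vanishes only at $(E,B)=(0,0)$.

**Step 4: phase retrieval on one curve.** Fix $i<j$, and write $C=C_{ij}$ and $f=f_{ij}|_C$. The complex span of these sections contains $a_i^\sharp\mathcal P_e$ and $a_j\mathcal P_e$, restricted to $C$. Its base locus is $Z=\{a_i^\sharp=a_j=0\}$, which is reduced by (a), and it separates points outside $Z$.

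For general $f$, therefore, $\operatorname{div}f=Z+\Xi$, where $\Xi$ consists of distinct points outside $Z\cup\iota Z$. Moreover, $\Xi\cap\iota\Xi=\emptyset$. Indeed, vanishing at both $x$ and $\iota x$ imposes two conditions, and $x$ moves on a curve. By (a), $Z\cap\iota Z=\emptyset$ as well. So $f$ and $f^\sharp$ have no common zero on $C$.

Let $f'$ be another section of this system with $f'f'^\sharp=ff^\sharp$. Then
$$\operatorname{div}f'=Z+(\Xi\setminus I)+\iota I$$
for some $I\subset\Xi$. In particular, $I$ and $\iota I$ are linearly equivalent.

Suppose this happens with $0<|I|<|\Xi|$ for a Zariski-dense set of $f$. Linear equivalence is a closed condition. By uniform position, $I\sim\iota I$ then holds for every subset of some such size. Comparing two subsets that differ by one exchange gives
$$x+\iota y\sim y+\iota x$$
for distinct $x,y\in\Xi$. These two divisors are different, so $C$ has a map of degree at most two to $\mathbb P^1$. This is impossible, because the canonical bundle $\mathcal O(2e-(2,2))|_C$ is very ample.

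Thus $I=\emptyset$ or $I=\Xi$ for general $f$. In the first case $f'=\pm f$. For the second, note that exchanging $b_{ij}$ and $b_{ji}$ preserves $W_{ij}$. On $C$ it acts by
$$f_{ij}\mapsto(a_j/a_i)f_{ji},\qquad f_{ji}\mapsto(a_i/a_j)f_{ij}.\tag{4}$$
The new section has divisor $Z+\iota\Xi$. We conclude that $ff^\sharp$ determines a general pair $(b_{ij},b_{ji})\in W_{ij}$ up to sign and exchange.

The derivative is also injective. If $f^\sharp\dot f+\dot f^\sharp f=0$ on $C$, the absence of common zeros gives $\dot f=\beta f$, and then $\beta=0$. By (F1) and (F2), $d\Psi_0$ is injective at $(0,B)$ for general $B$.

**Step 5: consistency on triangles.** Take distinct $i,j,l$ and the point $p$ from (c). At $z=p$ and $\lambda=h_i(p)$, a Schur complement gives
$$\det(\lambda I-H)=-t^3\,\kappa_{ijl}(B)\prod_{m\ne i,j,l}(h_i-h_m)(p)+O(t^4),\tag{5}$$
where
$$\kappa_{ijl}=(f_{ij}f_{jl}f_{li}+f_{ji}f_{lj}f_{il})(p).$$
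We have $p\ne\iota p$, and the relevant $a$'s and $a^\sharp$'s are nonzero at $p$. So the six values of $f$ in $\kappa_{ijl}$ are independent linear functionals on $W\otimes\mathbb C$.

Let $B'$ arise from $B$ by multiplying each pair by a sign $\varepsilon_{ij}$ and exchanging some pairs. By (4), the polynomials $\kappa_{ijl}(B')$ and $\kappa_{ijl}(B)$ have the same monomials only if all three pairs of the triangle are exchanged or none is. In that case,
$$\kappa_{ijl}(B')=\varepsilon_{ij}\varepsilon_{jl}\varepsilon_{li}\,\kappa_{ijl}(B).$$

For general $B$, equality of all the $\kappa_{ijl}$ therefore forces two things. Either all pairs are exchanged or none is, and $\varepsilon_{ij}=\varepsilon_i\varepsilon_j$ for some signs $\varepsilon_i$. For $r\le2$ both conclusions are automatic. So $B'=\gamma B$, where $\gamma\in\Gamma$ is a conjugation by signs, possibly followed by transposition. Such a $\gamma$ fixes all diagonal kernels.

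**Step 6: conclusion.** Fix a real $B\in W$ that is general in the sense of Steps 4 and 5. We also require $f_{ij}f_{ji}\ne0$ on the nonempty sets $\{a_i=a_j=0\}$ and $\{a_i^\sharp=a_j^\sharp=0\}$. This is a general condition, since these sets avoid $Z\cup\iota Z$.

Suppose the lemma is false. Then the kernels whose fiber is larger than their orbit are dense. They form a $\Gamma$-invariant set, so they are dense in the slice near $D$. Choose such kernels
$$K_\nu=D+t_\nu^2E_\nu+t_\nu B_\nu,\qquad 0<t_\nu\to0,\quad (E_\nu,B_\nu)\to(0,B),$$
and choose $K'_\nu\notin\Gamma K_\nu$ with $\Phi(K'_\nu)=\Phi(K_\nu)$. We pass to subsequences freely.

The map $\Phi$ determines $\|K\|_F^2$, so the $K_\nu'$ are bounded. By Step 2 and a change of frames, we may assume that they converge to some $D'$ and lie in its slice. Write
$$K'_\nu=D'+t_\nu^2E'_\nu+t_\nu B'_\nu .$$

Step 3 applies to $D'$, and its map $\Psi_0$ vanishes only at the origin. By weighted homogeneity and compactness,
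$$\|\Phi(D'+E'+B')-\Phi(D')\|\ge c\,(\|E'\|+\|B'\|^2)$$
near the origin of the slice, for some $c>0$. Since $\Phi(K_\nu')-\Phi(D')=O(t_\nu^2)$, the pairs $(E'_\nu,B'_\nu)$ are bounded. Let them converge to $(E',B')$.

By (F1), $f'_{ij}f'_{ji}=f_{ij}f_{ji}$ on each $C_{ij}$, where $f'$ is formed from $D'$ and $B'$. Suppose exactly one of $a_i,a_j$ is replaced by its $\sharp$ in $D'$. Then $f'_{ij}$ vanishes on $\{a_i=a_j=0\}$ or on $\{a_i^\sharp=a_j^\sharp=0\}$, contrary to the choice of $B$. So $D'$ is either $D$ or its reversal. After applying (S3) if necessary, we may assume $D'=D$.

By Step 4, $B'$ differs from $B$ by signs and exchanges. Dividing (5) by $t_\nu^3$ and taking limits gives $\kappa_{ijl}(B')=\kappa_{ijl}(B)$. By Step 5, we may apply a further element of $\Gamma$ and assume $B'=B$. Then (F2) gives $E'=0$.

Finally, $d\Psi_0$ is injective at $(0,B)$, and $\Psi_t\to\Psi_0$ in $C^1$ near that point. So $\Psi_t$ is injective on a fixed ball around $(0,B)$ for all small $t$. Hence $K'_\nu=K_\nu$ for large $\nu$, a contradiction. ∎

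### A.5 Proof of Theorem 1

First let $d=2$, with rectangular filters allowed. The map $\Phi$ is proper, because it determines $\|K\|_F^2$ continuously. Put $m=\dim V-r(r-1)$.

**Step 1: a connected regular set.** Let $V_1$ be the set where $K(1,1)$ has distinct singular values. It is a union of fibers of $\Phi$, and all its orbits have dimension $r(r-1)$ by Sec. A.3. Let $V_0\subset V_1$ be the relatively closed set where $\ker d\Phi_K\ne\Theta_K$.

The set $V_0$ is $\Gamma$-invariant, so Lemma 1 gives $\dim\Phi(V_0)\le m-2$. On $V_1\setminus V_0$, the map $\Phi$ has constant rank $m$. Therefore
$$U=V_1\setminus\Phi^{-1}(\Phi(V_0))$$
has a complement of codimension at least two. This complement is closed, by properness. So $U$ is open, dense and connected, and it is a union of fibers.

By the constant rank theorem, a small neighborhood of $K\in U$ maps onto an $m$-dimensional analytic manifold $M_K$, with connected fibers. Orbits meet these local fibers in open subsets, since the tangent spaces agree. Hence **each local fiber lies in a single orbit**.

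**Step 2: continuation.** Say that $K'$ *matches* $K$ if $\Phi(K')=\Phi(K)$ and $M_{K'}$ agrees with $M_K$ near this point. Let $U'$ be the set of $K\in U$ that are matched by some $K'\notin\Gamma K$.

The set $U'$ is open. Every kernel near $K$ is matched by a kernel near $K'$, and their orbits remain different because $\Gamma$ is compact.

The set $U'$ is also closed in $U$. Let $K_\nu\to K\in U$, where $K_\nu$ is matched by $K'_\nu\notin\Gamma K_\nu$. By properness, we may assume $K'_\nu\to K'$, and then $K'\in U$. The manifolds $M_K$ and $M_{K'}$ share open pieces arbitrarily close to $\Phi(K)$. Analytic equations for $M_{K'}$ therefore vanish on a connected neighborhood of $\Phi(K)$ in $M_K$. So $K'$ matches $K$.

If $K'=\gamma K$ with $\gamma\in\Gamma$, then $K_\nu$ and $\gamma^{-1}K'_\nu$ eventually lie in one local fiber, and hence in one orbit. This contradicts their choice. Thus $K\in U'$.

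By Lemma 2, $U'\ne U$. Since $U$ is connected, $U'$ is empty.

**Step 3: almost all kernels.** Outside a subset of lower dimension, the semialgebraic set $\Phi(U)$ is locally an $m$-dimensional manifold. Over such a point, any two kernels match. So $\Phi^{-1}(\Phi(K))=\Gamma K$ for almost every $K$. The other two assertions follow from Lemma 1.

**Step 4: higher dimensions.** For $d\ge3$, substitute
$$z=\big(w_1,\ w_2,\ w_2^{k},\ \dots,\ w_2^{k^{d-2}}\big).$$
This is a linear bijection from $V$ onto the two-dimensional kernels of size $k\times k^{d-1}$, and it commutes with (S1)–(S3). The map $\Phi$ of the new kernel is a linear function of $\Phi(K)$. All three assertions therefore follow from the case $d=2$. ∎

## B Proof of Lemma 3

Write $z=(e^{ix_1},\dots,e^{ix_d})$. Let $\mathcal E$ be the space of real trigonometric polynomials that are even under $x\mapsto-x$ and have degree at most $k-1$ in each variable. It is spanned by the functions $|a(z)|^2$, where $a$ is a real scalar filter.

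Let $\mathcal F$ be the set of frequency classes $\{z,\bar z\}\subset\mu_n^d$. The functions $\cos x_i$ and $\sin x_i\sin x_j$ separate these classes. So we can fix a filter $a$ for which $|a(z)|^2$ takes distinct nonzero values on $\mathcal F$.

Let $\lambda_1(z)\le\dots\le\lambda_r(z)$ be the squared singular values of $K(z)$. They form a vector $\Lambda(K)$ indexed by $\mathcal F\times\{1,\dots,r\}$.

**Step 1: linear relations.** We claim that for every nonempty open $O\subset V$,
$$\operatorname{span}\Lambda(O)=\mathcal S:=\Big\{y:\ \text{the function } z\mapsto\textstyle\sum_jy(z,j)\text{ lies in }\mathcal E\Big\}.$$
The inclusion $\subset$ follows by taking traces.

Conversely, suppose that $\sum\omega(z,j)\lambda_j(z)$ vanishes on $O$. Each $K(z)$ ranges over all real or all complex matrices. So the kernels with simple singular values at every grid frequency form a connected, dense, open set. The map $\Lambda$ is analytic on this set and continuous on $V$. Hence the relation holds on all of $V$.

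Apply it to the diagonal kernel with one entry $\sqrt s\,a$, with $j-1$ entries $0$, and with $r-j$ entries $1$. The result is piecewise linear in $s$. At $s=|a(z)|^{-2}$, its slope jumps by
$$(\omega(z,r)-\omega(z,j))\,|a(z)|^2 .$$
So $\omega(z,j)$ does not depend on $j$. Kernels with a single nonzero entry now show that $\omega$ annihilates $\mathcal E$. Thus it annihilates $\mathcal S$, which proves the claim.

**Step 2: a permutation of frequencies.** For almost every $K$, the entries of $\Lambda(K)$ are distinct. An example is a diagonal kernel whose entries are general multiples of $a$.

Let $\sigma(T_{K'})=\sigma(T_K)$ for such a $K$. Counting distinct values shows that the entries of $\Lambda(K')$ are distinct too. Hence $\Lambda(K')=\Lambda(K)\circ\pi$ for a permutation $\pi$ of the indices. Comparing multiplicities shows that $\pi$ preserves the sizes of the frequency classes.

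If $\pi$ does not preserve $\mathcal S$, Step 1 shows that the semialgebraic set $\{K:\Lambda(K)\circ\pi\in\mathcal S\}$ has empty interior. We discard these finitely many sets. Then $\pi$ preserves $\mathcal S$.

A nonzero element of $\mathcal E$ is nonzero at no fewer than $(n-2(k-1))^d>4$ grid points. So the difference of two standard basis vectors lies in $\mathcal S$ exactly when their indices have the same frequency class. It follows that $\pi$ induces a permutation $\bar\pi$ of $\mathcal F$. The map $Lf=f\circ\bar\pi$ preserves $\mathcal E$, products on the grid, and grid averages.

**Step 3: the permutation is a symmetry.** Trigonometric polynomials of degree less than $n/2$ in each variable are equal if they agree on the grid. We use this fact repeatedly.

Let $\mathcal E_1\subset\mathcal E$ consist of the elements of degree at most $1$ in each variable. For $f\in\mathcal E_1$, the functions $(Lf)^{k-1}$ and $L(f^{k-1})$ agree on the grid. Both have degree at most $(k-1)^2<n/2$, so they are equal. Comparing degrees gives $Lf\in\mathcal E_1$.

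Put $g_i=L(\cos x_i)$. For $i\ne j$, we have $g_ig_j=L(\cos x_i\cos x_j)\in\mathcal E_1$. Degrees add under multiplication, so the $d$ nonconstant functions $g_i$ depend on disjoint sets of variables. Each therefore depends on exactly one variable.

The grid mean of $g_i$ is $0$ and its mean square is $\frac12$. Hence $g_i=\pm\cos x_{\rho(i)}$ for a permutation $\rho$. For odd $n$ the sign is $+$, because the cosine takes the value $1$ but not $-1$ on the grid. After composing with operations (S4), we may assume that $L$ fixes every $\cos x_i$.

Now $L(\sin x_i\sin x_j)$ has the same square as $\sin x_i\sin x_j$. So it equals $\varepsilon_{ij}\sin x_i\sin x_j$ for a sign $\varepsilon_{ij}$. For distinct $i,j,l$, the identity
$$(\sin x_i\sin x_j)(\sin x_i\sin x_l)=(1-\cos^2x_i)\sin x_j\sin x_l$$
gives $\varepsilon_{ij}\varepsilon_{il}=\varepsilon_{jl}$. Thus $\varepsilon_{ij}=\varepsilon_i\varepsilon_j$, and reversals of axes remove these signs.

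The map $L$ now fixes a family of functions that separates $\mathcal F$, so $\bar\pi$ is the identity. The original $\bar\pi$ was therefore induced by operations (S4). ∎

## C Applications

### C.1 Proof of Corollary 2

By Theorems 1 and 2, almost every fiber of the continuous semialgebraic map $\vec\sigma$ has dimension $r(r-1)$. Its image therefore has dimension $k^dr^2-r(r-1)$.

Take $K$ that satisfies both theorems and for which $\Lambda(K)$ has distinct entries. Suppose the ratio
$$\operatorname{dist}(K_\nu,\Gamma_nK)\,/\,\|\vec\sigma(K_\nu)-\vec\sigma(K)\|$$
tends to infinity. Since $\|\vec\sigma(K')\|=n^{d/2}\|K'\|_F$ for every $K'$, the $K_\nu$ are bounded. Hence $\vec\sigma(K_\nu)\to\vec\sigma(K)$.

By Theorem 2, the $K_\nu$ approach $\Gamma_nK$. This group acts by isometries, so we may assume that $K$ is the nearest point of the orbit to each $K_\nu$. Then $K_\nu\to K$ and $K_\nu-K\perp\Theta_K$. Theorem 1 gives
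$$\|K_\nu-K\|=O\big(\|\Phi(K_\nu)-\Phi(K)\|\big).$$
Near $K$, the order of the entries of $\Lambda$ is constant. By interpolation on the grid, $\Phi$ is then a polynomial function of $\vec\sigma$. So the ratio is bounded, a contradiction. ∎

### C.2 Proof of Theorem 3

We follow Secs. A and B and list the changes. For $d=2$, multiply the symbol by $z^e$. The unknown becomes an arbitrary real matrix $H=H^\sharp$ with entries in $\mathcal P_{2e}$, and $\Phi(H)=\det(\lambda I-H)$. The group $\Gamma$ is generated by orthogonal conjugation and transposition, and $\Theta_H=\{[H,\Omega]:\Omega\text{ real skew-symmetric}\}$. Properness follows from the coefficients of $\operatorname{tr}H^2$.

*Sec. A.3.* Write $H=G+G^\sharp$ with $G$ arbitrary. The interpolation statements of Step 2 show that the relevant values and jets of $H$ are arbitrary and independent. At a fixed point of $\iota$, the value is an arbitrary real symmetric matrix. The four cases therefore have the same codimension bounds. Lemma 4 gives $\ker d\Phi_H=\Theta_H$, and Step 3 is not needed. The orbit has dimension $r(r-1)/2$ whenever $H(1,1)$ has simple spectrum.

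*Sec. A.4.* Use $D=\operatorname{diag}(h_i)$ with the same $h_i$. The projector argument shows that its fiber is a single orbit, so always $D'=D$. In the expansion, $u_i=E_i$ and $f_{ij}=b_{ij}$, with $b_{ji}=b_{ij}^\sharp$. The $(i,j)$ part of $\Theta_D$ is spanned by $b_{ij}=h_i-h_j$.

The linear system in Step 4 is now $\mathcal P_{2e}|_C$, so $Z=\emptyset$. Formula (4) becomes the exchange $f_{ij}\leftrightarrow f_{ji}$. Steps 4–6 are otherwise unchanged.

*Sec. A.5.* Replace $r(r-1)$ by $r(r-1)/2$ and singular values by eigenvalues. For $d\ge3$, use powers of $2k-1$ in the substitution. This is a bijection onto the two-dimensional self-adjoint kernels with the corresponding rectangular support.

*Sec. B.* Use the eigenvalues of the Hermitian symbol as the $\lambda_j(z)$. At each grid frequency, the symbol ranges over all real symmetric or all Hermitian matrices. For the test kernels, take the Gram kernels of those used there. The rest of Sec. B and the interpolation in the proof of Theorem 2 apply unchanged. ∎
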